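\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\reff}{r_{\rm eff}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks[1]

\begin{document}
\title{Lattice codes for Gaussian list decoding: error exponents and packing radii for every list size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An error in unique decoding involves two codewords, and for this reason random lattices can be analyzed like independently drawn codebooks. An error in decoding to a list of size $L$ involves $L+1$ codewords, which in a lattice may be linearly dependent. We show that lattices match independent codewords nonetheless, for every fixed $L$ as the dimension tends to infinity. On the Gaussian channel without a power constraint, a typical random lattice achieves the list random coding exponent and an expurgated exponent; the result is optimal for volume-to-noise ratios between $1$ and $L+1$. Under a power constraint, lattice codes shaped by a thin shell achieve the list error exponent of random spherical codes at every positive rate. For worst-case noise we determine the list decoding radius of a random lattice: its square, relative to the squared effective radius, converges in probability to $L(L+1)^{-1-1/L}$. This extends the Minkowski--Hlawka bound, to exponential order, to multiple packings of every multiplicity. The results follow from a sharp geometric inequality: among lattices with no sublattice of determinant below one, the smallest variance of a given number of distinct points is attained by a regular simplex. We also obtain list error exponents for nested lattice codes in mixed noise and for decoding a sum of codewords at a relay.
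\end{abstract}

\begin{IEEEkeywords}
lattice codes, list decoding, error exponents, multiple packing, stable lattices, relay channel
\end{IEEEkeywords}

\section{Introduction}

Song and Devroye \cite{SD} asked how far lattice codes can take the place of independent, identically distributed (i.i.d.) random codes on Gaussian channels and networks. Their main tool was a lattice list decoder. At a rate $R$ above the capacity $C$ it returns about $e^{n(R-C)}$ candidates, as many as a random codebook would leave. Below capacity, the corresponding comparison concerns a list of fixed size $L$, and asks how small the error probability can be and how much worst-case noise can be tolerated. For $L=1$ the answers are classical. This paper treats every $L$.

\subsection{Goal and motivation}

The usual averaging argument for lattices controls one competing codeword at a time. This suffices for unique decoding, and also for the expected size of a list. It does not suffice for the probability that $L$ competitors appear together. For independent codewords this probability is, to exponential order, the $L$-th power of the probability of one competitor. In a lattice, competitors ${\bf x}$ and ${\bf x}'$ bring with them the points ${\bf x}+{\bf x}'$, ${\bf x}-{\bf x}'$, $2{\bf x}$, and so on. The $L+1$ vertices of a cube, for example, span only $\log_2(L+1)$ dimensions. Discarding the dependent points of a list therefore leads to exponentially larger list sizes than random codes need.

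To remove this loss for a given $L$, one has to compare \emph{every} pattern of integer relations among $L+1$ points with the pattern that has none. Our goal is to show that, in a typical lattice, the independent pattern is always the worst one.

\subsection{Related work}

{\bf Lattice codes with unique decoding.} Poltyrev \cite{Poltyrev} found the random coding and expurgated exponents of lattices on the additive white Gaussian noise (AWGN) channel without a power constraint. Shaping by a thin shell goes back to de Buda \cite{deBuda}, and we average over shifts of the lattice as in Loeliger \cite{Loeliger}. Nested lattice codes achieve capacity \cite{EZ}, and their error exponents are studied in \cite{LMK,SEW}. Decoding a sum of codewords at a relay was developed in \cite{Wilson,NG}.

{\bf List decoding with unstructured codes.} List decoding was introduced by Elias \cite{Elias} and Wozencraft; see \cite{Merhav} for its error exponents. Zhang and Vatedka \cite{ZVexp} give explicit exponents for the AWGN channel, using random spherical codes under a power constraint and Poisson and Mat\'ern processes without one. A code for worst-case noise is a multiple packing of balls. The best lower bound on the density exponent of multiple packings that we know of is due to Blinovsky \cite{Blinovsky} and to \cite{ZVexp}, and comes from expurgated Poisson processes.

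{\bf List decoding with lattices and linear codes.} The closest earlier work is \cite{ZVlist}. It shows that random Construction A lattices approach list decoding capacity with a list size exponential in the inverse gap to capacity, and obtains a polynomial list size for Haar random lattices only under a conjecture. Algorithms for particular lattices appear in \cite{GP,MP}. Over finite fields the dependence problem is treated in \cite{GHK,LW,GLS}, and the method of locating a threshold through the small configurations that a random linear code contains is developed in \cite{MRRSW}.

{\bf Reverse Minkowski inequalities.} Regev and Stephens-Davidowitz \cite{RSD} showed that a lattice without dense sublattices has few short vectors. From their work and that of Shapira and Weiss \cite{SW} we take the strategy of splitting along sublattices and examining an extremal lattice. The inequality needed here must be exact for every number of points. It uses two further ingredients: a weighted form that is preserved under splitting, and a step that deletes one point and stretches the lattice.

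\subsection{Contributions and outline}

In all coding results $L\ge1$ is fixed and the dimension $n$ tends to infinity. The lattices are drawn at random, and we make no claim about decoding complexity. Section \ref{sec:prelim} contains the preliminaries.
\begin{itemize}
\item {\bf A simplex inequality:} Theorem \ref{thm:simplex} in Section \ref{sec:simplex} is a sharp lower bound on the variance of any number of points in a lattice with no dense sublattice. The points may satisfy arbitrary linear relations.
\item {\bf Worst-case noise:} Theorem \ref{thm:radius} in Section \ref{sec:free} gives the limiting list decoding radius of a random lattice. Lattices thus attain the multiple packing bound of \cite{Blinovsky,ZVexp} for every $L$, with no expurgation.
\item {\bf Gaussian noise:} Theorem \ref{thm:exponent} extends all three branches of the Poltyrev exponent to every $L$. The first branch is optimal.
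\item {\bf Power constraints and relays:} In Section \ref{sec:power}, Theorem \ref{thm:power} shows that lattice codes with shell shaping achieve the list error exponent of (unexpurgated) random spherical codes. Corollary \ref{cor:nested} gives achievable exponents for nested lattice codes in the mixed noise of \cite{SD} and at the relay of the two-way relay channel with equal powers.
\end{itemize}

\section{Preliminaries, Notation, and Random Lattices}
\label{sec:prelim}

Logarithms are natural and rates are in nats.

\subsection{Lattices}

A lattice $\Gamma$ is a discrete subgroup of a Euclidean space, not necessarily of full rank. We write $\det\Gamma$ for the determinant of the Gram matrix of a basis. This is the \emph{square} of the volume of a fundamental region, and $\det\{{\bf 0}\}=1$. The dual lattice is $\Gamma^*$. A sublattice $N$ is \emph{primitive} if $N=\Gamma\cap{\rm span}\,N$. In that case $\Gamma/N$ denotes the orthogonal projection of $\Gamma$ onto $N^\perp$, and $\det\Gamma=\det N\cdot\det(\Gamma/N)$. We use the following terms.

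$\bullet$ $\Gamma$ is \emph{sparse} if $\det M\ge1$ for every sublattice $M\subseteq\Gamma$. It is \emph{stable} if in addition $\det\Gamma=1$.

$\bullet$ A strictly increasing chain of primitive sublattices $\{{\bf 0}\}=N_0\subset\cdots\subset N_m=\Gamma$ is \emph{admissible}, with \emph{slopes} $s_1,\dots,s_m$, if each $e^{-s_l/2}(N_l/N_{l-1})$ is stable.

$\bullet$ The \emph{effective radius} $\reff$ of a full-rank lattice in $\mathbb R^n$ is the radius of a ball whose volume is that of a fundamental region.

We need five standard facts. See \cite{Grayson,RSD} for the first two and \cite{Martinet,Cassels} for the others.
\begin{enumerate}
\item[(F1)] Every nonzero lattice has an admissible chain with $s_1<\cdots<s_m$, its \emph{canonical filtration}.
\item[(F2)] $\det(M+M')\det(M\cap M')\le\det M\det M'$ for sublattices $M,M'$ of one lattice.
\item[(F3)] If $\det\Gamma=1$ and $N$ is primitive, then $\det(\Gamma^*\cap N^\perp)=\det N$.
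\item[(F4)] A lattice $M$ of rank $j$ has a nonzero vector of squared length at most $\gamma_j(\det M)^{1/j}$. The Hermite constants satisfy $\gamma_j\le j$ for all $j$, $\gamma_j\le\sqrt2$ for $j\le4$, and $\gamma_j\le2$ for $j\le8$.
\item[(F5)] A lattice $M$ of rank $s$ has a basis with $\prod_i\|{\bf b}_i\|^2\le(4/3)^{s(s-1)/2}\det M$. If $M$ contains $s$ independent vectors of length at most $\ell$, it has a basis of vectors of length at most $s\ell$.
\end{enumerate}

\subsection{Random lattices}

A \emph{random lattice} $\Lambda\subset\mathbb R^n$ is drawn from the $SL_n(\mathbb R)$-invariant (Haar) probability measure on lattices with $\reff=1$. Let $V$ be the volume of the unit ball. Rogers' formula \cite{Rogers} states that, for $s<n$, the expected sum of a nonnegative function over the linearly independent $s$-tuples of $\Lambda$ is $V^{-s}$ times its integral. For a function $F$ of the Gram matrix $G$ of the tuple, the Wishart change of variables gives
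\begin{equation}
E\sum_{\text{independent $s$-tuples}}F(G)=c_{n,s}\int_{G\succ0}F(G)\,(\det G)^{(n-s-1)/2}\,dG. \label{eq:rogers}
\end{equation}
Here $c_{n,s}=\pi^{-s(s-1)/4}\prod_{i=0}^{s-1}(\frac n2)!\big/(\frac{n-i}2-1)!$, which grows polynomially in $n$ for fixed $s$.

Put $\eta=n^{-1/2}$. We call a lattice in $\mathbb R^n$ \emph{$L$-good} if, after scaling to $\reff=1$, the following hold for $1\le s\le L$:
\begin{enumerate}
\item[(a)] every sublattice of rank $s$ has determinant at least $(1-\eta)^s$;
\item[(b)] $\sum_M(\det M)^{-(n-s)/2}\le e^{\sqrt n}$, where the sum is over the sublattices of rank $s$ having a basis of vectors of length at most $4L$.
\end{enumerate}
Bounds of type (a) go back to Thunder \cite{Thunder}.

\begin{lemma}\label{lem:good}
{\it Random lattices are good.} For fixed $L$, a random lattice is $L$-good with probability tending to one.
\end{lemma}
\begin{IEEEproof}
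If (a) fails, take a violating sublattice of least rank $s$. Either $s=1$, or all its nonzero vectors have squared length at least $1-\eta$. In both cases (F5) gives a basis whose lengths are bounded in terms of $L$. By \eqref{eq:rogers}, the expected number of such tuples with $\det G<(1-\eta)^s$ is at most $n^{O(1)}(1-\eta)^{(n-s-1)/2}$, which tends to zero. The expectation of the sum in (b) is at most $c_{n,s}\int(\det G)^{-1/2}dG$ over a fixed bounded set of positive definite matrices. This integral is finite because the exponent exceeds $-1$. Markov's inequality now gives (b).
\end{IEEEproof}

\subsection{A lattice list decoder of fixed size}

The decoder outputs the $L$ points of $\Lambda$ nearest to the received vector. With noise ${\bf Z}$, it can miss the transmitted point only if the closed ball of radius $\|{\bf Z}\|$ about ${\bf Z}$ contains $L$ nonzero points of $\Lambda$. We write $P_L(\Lambda,\sigma^2)$ for the probability of this event when ${\bf Z}\sim{\cal N}({\bf 0},\sigma^2{\bf I})$.

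For worst-case noise, let $r_L(\Lambda)$ be the smallest radius of a ball containing $L+1$ lattice points. The decoder succeeds whenever $\|{\bf Z}\|<r_L(\Lambda)$. Let $\bar r_L(\Lambda)\le r_L(\Lambda)$ be the smallest root-mean-square distance of $L+1$ distinct lattice points from their centroid. Finally, define
\[ g_L=(L+1)^{-1/L},\qquad f_L=\frac{L}{L+1}\,g_L . \]

\section{A Simplex Inequality for Lattice Points}
\label{sec:simplex}

A \emph{weighted set} $A$ consists of distinct points ${\bf x}_0,\dots,{\bf x}_k$ with weights $w_i>0$. Let $W=\sum_iw_i$ and $\bar{\bf x}=\sum_iw_i{\bf x}_i/W$, and define
\[ S(A)=\sum_iw_i({\bf x}_i-\bar{\bf x})({\bf x}_i-\bar{\bf x})^T,\qquad
\Delta(A)=\tr S(A)-k-\ln\frac{w_0w_1\cdots w_k}{W}. \]

\begin{theorem}\label{thm:simplex}
{\it The simplex inequality.} Suppose that the differences of the points of $A$ generate a sparse lattice $M$. Then
\begin{equation}
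\Delta(A)\ \ge\ \ln\det M\ \ge\ 0. \label{eq:weighted}
\end{equation}
In particular, for $k\ge1$ and with $\bar{\bf x}$ the unweighted centroid,
\begin{equation}
\frac1{k+1}\sum_{i=0}^k\|{\bf x}_i-\bar{\bf x}\|^2\ \ge\ f_k\,(\det M)^{1/k}. \label{eq:simplex}
\end{equation}
For every $k$, a regular simplex with squared edge length $2g_k$ generates a stable lattice and gives equality in \eqref{eq:simplex}.
\end{theorem}

\begin{remark}
For affinely independent points, $S(A)$ has $k$ nonzero eigenvalues with product $\det M\prod_iw_i/W$, so \eqref{eq:weighted} follows from $t-1\ge\ln t$. The content of the theorem is that the same bound holds when the rank of $M$ is smaller than $k$. There is little room: the unit square has variance $1/2$, while $f_3=0.472\ldots$
\end{remark}

The proof uses one numerical lemma, proved in Appendix \ref{app:num}.

\begin{lemma}\label{lem:num}
{\it Three estimates.} For $k\ge3$, the number $\lambda_k=\frac{\ln(k+1)}k+\ln\frac k{k+1}$ satisfies
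\[ k\lambda_k\le\ln(k+1)-1+\frac1{k+1},\qquad\lambda_k\le\frac1{2\sqrt{k+1}},\qquad\lambda_k<0.19 . \]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:simplex}]
The main task is to prove the following claim:
\begin{quote}
$\Delta(A)\ge0$ whenever $A$ lies in a translate of a sparse lattice $\Gamma$.
\end{quote}
We use induction on $d=\rank\Gamma$ and, for fixed $d$, on $k$. If $k=0$ then $\Delta(A)=0$. Let $k\ge1$. We may assume that the differences of $A$ generate $\Gamma$ and that $A\subset\Gamma\subset\mathbb R^d$. Put $\theta=k/d$.

\smallskip
\noindent{\bf Step 1: Splitting along a chain.} In this step $\Gamma$ need not be sparse. Let $N$ be a primitive sublattice. Divide $A$ into its classes $A_c$ modulo $N$. Let $A/N$ be the projection of $A$ onto $N^\perp$, where each projected point carries the total weight of its class, and put
\[ q(N)=|A/N|-1 . \]
The trace of $S(A)$ is the sum of the traces within the classes and the trace for the class centroids. Projection does not increase the latter. The other two terms of $\Delta$ split exactly. Hence
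\[ \Delta(A)\ge\sum_c\Delta(A_c)+\Delta(A/N). \]
Next, multiplying the points of a weighted set $B$ by $e^{-s/2}$ and its weights by $e^s$ lowers $\Delta(B)$ by $(|B|-1)s$. So the claim, where it is known, gives $\Delta(B)\ge(|B|-1)s$ for a set in a translate of a lattice that becomes sparse when scaled by $e^{-s/2}$.

Apply these two observations along an admissible chain. With $s_0=0$, we obtain
\begin{equation}
\Delta(A)\ \ge\ \sum_{l=1}^m\big(q(N_{l-1})-q(N_l)\big)s_l\ =\ \sum_{l=1}^mq(N_{l-1})(s_l-s_{l-1}). \label{eq:chain}
\end{equation}
The induction hypothesis justifies \eqref{eq:chain} if $m\ge2$. It also justifies it for every $m$ when $A$ is replaced by a set with fewer points.

Define $\epsilon(N)=\theta\rank(\Gamma/N)-q(N)$, which vanishes for $N=\{{\bf 0}\}$ and for $N=\Gamma$. If $\det\Gamma=1$, then $\sum_ls_l\rank(N_l/N_{l-1})=0$, and summation by parts turns \eqref{eq:chain} into
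\begin{equation}
\Delta(A)\ \ge\ \sum_{l=1}^{m-1}\epsilon(N_l)(s_l-s_{l+1}). \label{eq:chain2}
\end{equation}

\smallskip
\noindent{\bf Step 2: Every quotient may be assumed to have many points.} The slopes of the canonical filtration of the sparse lattice $\Gamma$ are nonnegative. If it has $m\ge2$, then \eqref{eq:chain} proves the claim. Otherwise $\Gamma$ is a stable lattice scaled by a factor of at least one. Shrinking the points lowers $\Delta$, so we may assume that $\Gamma$ is stable.

Suppose that $\epsilon(N)\ge0$ for some primitive $N$ with $0<\rank N<d$, and choose such an $N$ with the largest $\epsilon(N)$. Form an admissible chain from the canonical filtration of $N$ followed by the preimage of that of $\Gamma/N$. Then $s_l<s_{l+1}$ except possibly where $N_l=N$, and $\epsilon(N_l)\le\epsilon(N)$ for all $l$. So \eqref{eq:chain2} gives
\[ \Delta(A)\ge\epsilon(N)(s_1-s_m). \]
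Since $\det N_1\ge1$ and $\det N_{m-1}\ge1=\det\Gamma$, we have $s_1\ge0\ge s_m$, and the claim follows. We may therefore assume that
\begin{equation}
q(N)>\theta\rank(\Gamma/N)\qquad\text{for all primitive $N$ with }0<\rank N<d. \label{eq:many}
\end{equation}
This property is unaffected by invertible linear maps and by changes of the weights.

\smallskip
\noindent{\bf Step 3: An extremal counterexample.} Suppose that $\Delta(A)=-c<0$. We minimize $\Delta$ over all positive weights and all images of $(A,\Gamma)$ under $SL_d(\mathbb R)$. Any image with $\Delta<0$ has a stable lattice. Otherwise its canonical filtration would have $m\ge2$, and every term in \eqref{eq:chain2} would be positive by \eqref{eq:many}.

Let $A_i$ be $A$ without ${\bf x}_i$, and let $\bar{\bf x}_i$ be its weighted centroid. Put
\[ p_i=w_i/W,\qquad u_i=w_i(1-p_i),\qquad\ell_i=\|{\bf x}_i-\bar{\bf x}_i\| . \]
Then $\|{\bf x}_i-\bar{\bf x}\|=(1-p_i)\ell_i$, and
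\begin{equation}
S(A)=S(A_i)+u_i({\bf x}_i-\bar{\bf x}_i)({\bf x}_i-\bar{\bf x}_i)^T,\qquad
\Delta(A)=\Delta(A_i)+u_i\ell_i^2-1-\ln u_i. \label{eq:delete}
\end{equation}

We check that the minimum is attained. For fixed weights, the least value of $\tr S$ over $SL_d(\mathbb R)$ is $d(\det S)^{1/d}$. It is continuous in the weights and is attained when $S$ is a multiple of ${\bf I}$. It remains to confine the weights to a compact set.

Consider any configuration with $\Delta(A)\le-c$. Its lattice is stable, so $\Delta(A_i)\ge0$ by induction. Since $u\ell^2-1-\ln u\ge\ln\ell^2$, \eqref{eq:delete} gives $\|{\bf x}_i-\bar{\bf x}\|\le\ell_i\le e^{-c/2}$ for all $i$. Distinct points are at distance at least one, so $\|{\bf x}_i-\bar{\bf x}\|\ge c':=1-e^{-c/2}$. Hence $\ell_i\ge c'$ and $1-p_i\ge c'$. Now $c'^2u_i-1-\ln u_i\le0$ confines $u_i$ to a compact subinterval of $(0,\infty)$, and $u_i\le w_i\le u_i/c'$ does the same for $w_i$.

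From here on $A$ is a minimizer. Varying $w_i$ in \eqref{eq:delete} shows that $u_i\ell_i^2=1$. Therefore $\tr S(A)=\sum_i(1-p_i)u_i\ell_i^2=k$, and
\begin{equation}
S(A)=\theta{\bf I},\qquad\Delta(A)=-\ln\frac{w_0\cdots w_k}W=\Delta(A_i)-\ln u_i,\qquad\|{\bf x}_i-\bar{\bf x}\|\le\ell_i<1. \label{eq:stat}
\end{equation}
If $d=1$, then $\Gamma=\mathbb Z$, and the last condition leaves only two points. But then $\ell_i\ge1$. So $d\ge2$. Applying \eqref{eq:many} to the primitive rank-one sublattice containing ${\bf x}_1-{\bf x}_0$ gives $k-1>k-\theta$. Thus $\theta>1$ and $k\ge3$.

Let ${\bf x}_0$ have the smallest weight. For a nonzero $\boldsymbol\xi\in\Gamma^*$, put $q=q(\Gamma\cap\boldsymbol\xi^\perp)$. The numbers $\langle\boldsymbol\xi,{\bf x}_i-\bar{\bf x}\rangle$ take $q+1$ values that differ by integers, so the two extreme values differ by at least $q$. From \eqref{eq:many} and \eqref{eq:stat},
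\begin{equation}
\theta<q<2\|\boldsymbol\xi\|,\qquad\theta\|\boldsymbol\xi\|^2=\sum_iw_i\langle\boldsymbol\xi,{\bf x}_i-\bar{\bf x}\rangle^2\ge\frac{w_0q^2}2\ge2w_0. \label{eq:dual}
\end{equation}

\smallskip
\noindent{\bf Step 4: The cost of deleting the lightest point.} All $p_i$ are at least $p_0$, so concavity gives $\sum_i\ln p_i\ge k\ln p_0+\ln(1-kp_0)$. By \eqref{eq:stat},
\[ -\Delta(A)\ \ge\ k\ln u_0+\ln(1-kp_0)-k\ln(1-p_0)\ \ge\ k(\ln u_0-\lambda_k). \]
The second inequality holds because $\ln(1-kp)-k\ln(1-p)$ decreases in $p$ and $p_0\le1/(k+1)$.

If $\Delta(A_0)\ge\lambda_k$, it follows that $\Delta(A)\ge\lambda_k-\ln u_0\ge\Delta(A)/k$, which is impossible for $\Delta(A)<0$. If $\Delta(A_0)\ge\ln w_0$, then $\Delta(A)\ge\ln(w_0/u_0)>0$. To reach a contradiction it therefore suffices to prove
\begin{equation}
\Delta(A_0)\ \ge\ \min\{\lambda_k,\ \ln w_0\}. \label{eq:goal}
\end{equation}

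\smallskip
\noindent{\bf Step 5: The gain from stretching.} By \eqref{eq:delete} and \eqref{eq:stat}, $S(A_0)=\theta{\bf I}-{\bf e}{\bf e}^T$ for a unit vector ${\bf e}$. Stretch space in the direction ${\bf e}$ by the factor $e^{h/2}$, where $h>0$. This raises $\Delta(A_0)$ by $(\theta-1)(e^h-1)$. It lowers no determinant, so the stretched lattice is sparse, and its determinant is $e^h$.

Let $N_0\subset\cdots\subset N_m$ be the sublattices of $\Gamma$ whose images form the canonical filtration of the stretched lattice. Its slopes satisfy $0=s_0\le s_1<\cdots<s_m$. Put $j_l=\rank(\Gamma/N_{l-1})$, so that $j_1>\cdots>j_m$. Then
\begin{equation}
\sum_lj_l(s_l-s_{l-1})=h,\qquad j_ms_m\le h-\ln\det N_{m-1}, \label{eq:slopes}
\end{equation}
where $\det N_{m-1}$ is measured before stretching. Deleting one point lowers each $q(N)$ by at most one. So \eqref{eq:chain}, applied to the stretched $A_0$, gives
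\begin{equation}
\Delta(A_0)\ \ge\ \sum_l(q_l-1)(s_l-s_{l-1})-(\theta-1)(e^h-1), \label{eq:gain}
\end{equation}
where the integers $q_l=q(N_{l-1})$ refer to $A$ and satisfy $q_l\ge\theta j_l$. In particular,
\begin{equation}
\Delta(A_0)\ \ge\ h-s_m-(\theta-1)(e^h-1-h). \label{eq:gain2}
\end{equation}
We choose $h$ according to the value of $\theta$.

\smallskip
{\it Case 1: $1<\theta\le3/2$.} Take $e^h=1/(\theta-1)$. Since $q_l>j_l$, the sum in \eqref{eq:gain} is at least $h$. Hence
\[ \Delta(A_0)\ge\theta-2-\ln(\theta-1)\ge\ln2-\tfrac12>0.19>\lambda_k . \]

\smallskip
{\it Case 2: $3/2<\theta<2$.} Put $y=\sqrt{2-\theta}$ and take $e^h=1+y$.

Suppose first that $j_m=1$. By (F3) and \eqref{eq:dual}, $\det N_{m-1}\ge2w_0/\theta$. We also have $e^h-1-h\le y^2/2\le\ln(2/\theta)$. So \eqref{eq:slopes} and \eqref{eq:gain2} give
\[ \Delta(A_0)\ge\ln(2w_0/\theta)-y^2/2\ge\ln w_0 . \]

Suppose instead that $j_m\ge2$. If $j_l=2$, then $q_l\ge2\theta>3$, so $q_l-1\ge\frac32j_l$. If $j_l\ge3$, then $q_l-1\ge(\theta-\frac13)j_l$. Thus the sum in \eqref{eq:gain} is at least $h\min\{\frac32,\frac53-y^2\}$. Using $h\ge2y/(2+y)$ and $\theta-1=1-y^2$, we get
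\[ \Delta(A_0)\ \ge\ \frac y{2+y}\,\min\Big\{1-y+2y^2+y^3,\ \tfrac43-y+y^3\Big\}\ \ge\ 0.355\,y . \]
For the last step, $2y^2-1.355y+0.29$ has negative discriminant, and the minimum of $y^3-1.355y+0.623$ over $y\ge0$ is $0.623-2(1.355/3)^{3/2}>0.01$. Finally, $\theta<2$ means $k+1\le2d$, so $y^2\ge2/(k+1)$. Lemma \ref{lem:num} then gives $\lambda_k\le y/\sqrt8<0.355\,y$.

\smallskip
{\it Case 3: $\theta\ge2$.} Now $q\ge3$ in \eqref{eq:dual}, so all nonzero vectors of $\Gamma^*$ are longer than $3/2$. By (F4), a sublattice of $\Gamma^*$ of rank $1\le j\le8$ has log-determinant greater than
\[ j\ln\frac9{4\gamma_j}\ \ge\ \min\Big\{\ln\frac9{4\sqrt2},\ 5\ln\frac98\Big\}\ >\ \frac49 . \]
As $\det\Gamma^*=1$, this forces $d\ge9$. Take $h=8/(9\theta)\le4/9$. If $j_m\le8$, then (F3) and \eqref{eq:slopes} would give $s_m<0$. So $j_m\ge9$ and $s_m\le h/9$.

We have $e^h-1-h\le\frac{h^2}2/(1-\frac h3)$ and $1-\frac h3\ge1-\frac1\theta$. Hence \eqref{eq:gain2} gives
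\[ \Delta(A_0)\ \ge\ \frac{8h}9-\frac{\theta h^2}2\ =\ \frac{32\,d}{81\,k}. \]
Taking a shortest $\boldsymbol\xi$ in \eqref{eq:dual} gives $\theta<2\sqrt d$, so $18\le k<2d^{3/2}$. By Lemma \ref{lem:num},
\[ k\lambda_k\ \le\ \ln k-1+\frac2k\ \le\ \ln2+\frac32\ln d-\frac89\ <\ \frac{32\,d}{81}. \]
The last inequality holds at $d=9$, where the two sides are $3.10\ldots$ and $3.55\ldots$, and the right side grows faster for $d\ge9$. Thus $\Delta(A_0)>\lambda_k$.

\smallskip
In every case \eqref{eq:goal} holds. This contradiction proves the claim.

\smallskip
\noindent{\bf Step 6: The determinant term.} With the claim proved, \eqref{eq:chain} holds for every admissible chain. Apply it to the canonical filtration of $M$. The points of $A/N$ affinely span a space of dimension $\rank(M/N)$, so $q(N)\ge\rank(M/N)$. Since $0=s_0\le s_1<\cdots<s_m$, we obtain
\[ \Delta(A)\ge\sum_l\rank(M/N_{l-1})(s_l-s_{l-1})=\ln\det M . \]
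Giving every point the weight $k/\sum_i\|{\bf x}_i-\bar{\bf x}\|^2$ yields \eqref{eq:simplex}.

\smallskip
\noindent{\bf Step 7: Equality.} The standard unit vectors of $\mathbb R^{k+1}$, scaled by $\sqrt{g_k}$, have variance $f_k$. Their differences generate $\sqrt{g_k}\,{\sf A}_k$, where ${\sf A}_k=\{{\bf x}\in\mathbb Z^{k+1}:\sum_ix_i=0\}$ has determinant $k+1$.

Write a basis of a rank-$j$ sublattice of ${\sf A}_k$ as the rows of a matrix, and choose $j$ independent columns. The columns sum to zero, so each chosen column can be exchanged for an unchosen one without losing independence. There are thus at least $j+1$ nonzero maximal minors, and the Cauchy--Binet formula shows that the sublattice has determinant at least $j+1$. Since $g_k^j(j+1)\ge1$ for $j\le k$, with equality for $j=k$, the lattice $\sqrt{g_k}\,{\sf A}_k$ is stable.
\end{IEEEproof}

\section{List Decoding without a Power Constraint}
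\label{sec:free}

Let $\Lambda$ be $L$-good with $\reff=1$. Take distinct points ${\bf x}_0,\dots,{\bf x}_L\in\Lambda$, and let their differences generate $M$, of rank $s\le L$. By property (a), $(1-\eta)^{-1/2}M$ is sparse. Its determinant $D=(1-\eta)^{-s}\det M$ satisfies $D\ge\max\{1,\det M\}$, and Theorem \ref{thm:simplex} gives
\begin{equation}
\frac1{L+1}\sum_i\|{\bf x}_i-\bar{\bf x}\|^2\ \ge\ (1-\eta)f_LD^{1/L}. \label{eq:applied}
\end{equation}

\subsection{Worst-case noise}

\begin{theorem}\label{thm:radius}
{\it The list decoding radius of a random lattice.} Fix $L\ge1$. Every $L$-good lattice satisfies $r_L^2\ge\bar r_L^2\ge(1-\eta)f_L\reff^2$. For a random lattice, as $n\to\infty$, both $r_L^2/\reff^2$ and $\bar r_L^2/\reff^2$ converge in probability to
\[ f_L=\frac L{(L+1)^{1+1/L}} . \]
\end{theorem}
\begin{IEEEproof}
The first statement is \eqref{eq:applied} with $D\ge1$. With Lemma \ref{lem:good} it gives the lower bound for random lattices. For the upper bound, Appendix \ref{app:second} shows that for each $\kappa>1$, with probability tending to one, some ball of squared radius $(1+1/n)\kappa f_L$ contains $L+1$ lattice points.
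\end{IEEEproof}

\subsection{Gaussian noise}

Define
\begin{equation}
v(a)=\max_{D\ge1}\,D\big(a-f_LD^{1/L}\big)^+=
\begin{cases}0,&a\le f_L,\\ a-f_L,&f_L\le a\le g_L,\\ a^{L+1},&a\ge g_L.\end{cases} \label{eq:v}
\end{equation}
Indeed, without the constraint $D\ge1$ the maximum is $a^{L+1}$, attained at $D^{1/L}=a/g_L$. In particular $v(a)\le a^{L+1}$ for all $a\ge0$. The next lemma is the substitute for independence of the codewords.

\begin{lemma}\label{lem:profile}
{\it The probability of $L$ competitors.} Let $\Lambda$ be $L$-good with $\reff=1$, let $0<b\le a\le4$, and let ${\bf z}$ be uniform on the sphere $\|{\bf z}\|^2=b$. The probability that the ball of squared radius $a$ about ${\bf z}$ contains $L$ nonzero points of $\Lambda$ is at most
\[ e^{o(n)}\left(\frac{v(a')}b\right)^{(n-L)/2},\qquad a'=\frac a{1-\eta}, \]
where the $o(n)$ term depends only on $n$ and $L$.
\end{lemma}
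\begin{IEEEproof}
We may assume $v(a')\le b$. Suppose that the ball contains ${\bf x}_0={\bf 0}$ and $L$ further lattice points. They generate a lattice $M$ of rank $s\le L$, which by (F5) is among those counted in property (b).

Let $t$ be the squared distance from ${\bf z}$ to ${\rm span}\,M$. The mean of $\|{\bf x}_i-{\bf z}\|^2$ is at most $a$, and it equals the variance of the points plus $\|\bar{\bf x}-{\bf z}\|^2$. So \eqref{eq:applied} gives $t\le a-(1-\eta)f_LD^{1/L}$. Hence
\[ t\det M\le tD\le v(a'). \]
For a fixed $M$, the ratio $t/b$ has the beta distribution with parameters $(n-s)/2$ and $s/2$. Thus $\Pr\{t/b\le\tau\}\le n^{O(1)}\tau^{(n-s)/2}$ for all $\tau\ge0$. By the union bound, the probability in question is at most
\[ n^{O(1)}\sum_{s=1}^L\left(\frac{v(a')}b\right)^{(n-s)/2}\sum_M(\det M)^{-(n-s)/2}, \]
and property (b) bounds the inner sum by $e^{\sqrt n}$.
\end{IEEEproof}

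\begin{theorem}\label{thm:exponent}
{\it Lattices achieve the list error exponents.} Fix $L\ge1$. Let $\Lambda_n\subset\mathbb R^n$ be $L$-good, and suppose that the volume-to-noise ratio $\mu_n=\reff^2/(n\sigma_n^2)$ converges to $\mu\in(1,\infty)$. Then $P_L(\Lambda_n,\sigma_n^2)\le e^{-nE_L(\mu)+o(n)}$, where
\begin{equation}
E_L(\mu)=\begin{cases}
\frac12(\mu-1-\ln\mu),&1<\mu\le L+1,\\[2pt]
\frac12\big(L\ln\mu+L-(L+1)\ln(L+1)\big),&L+1\le\mu\le(L+1)^{1+1/L},\\[2pt]
\frac12f_L\,\mu,&\mu\ge(L+1)^{1+1/L}.
\end{cases}\label{eq:E}
\end{equation}
For $\mu\le L+1$, no sequence of lattices has a larger exponent.
\end{theorem}
\begin{IEEEproof}
Scale so that $\reff=1$.

{\bf Probability of error:} The density of $\|{\bf Z}\|^2$ at $a$ is at most $n^{O(1)}a^{-1}(\mu_nae^{1-\mu_na})^{n/2}$. Also $\Pr\{\|{\bf Z}\|^2>1\}\le(\mu_ne^{1-\mu_n})^{n/2}$ for large $n$. For $a\le1$ we apply Lemma \ref{lem:profile} with $b=a$; only $a\ge(1-\eta)f_L$ contributes. Since $v$ is continuous and $v(1)=1$, the two parts together give
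\[ P_L(\Lambda_n,\sigma_n^2)\le e^{o(n)}\Big(\max_{f_L\le a\le1}\mu\,v(a)\,e^{1-\mu a}\Big)^{n/2}. \]
The derivative of $\ln v$ is $1/(a-f_L)$ below $g_L$ and $(L+1)/a$ above it, so it is continuous and decreasing. In the three ranges of \eqref{eq:E}, the maximum is therefore attained at $a=1$, $a=(L+1)/\mu$ and $a=f_L+1/\mu$, respectively. Substitution gives $E_L(\mu)$.

{\bf Converse:} For any lattice, the noise vectors for which the list contains the transmitted point form a set whose lattice translates cover almost every point exactly $L$ times. Its volume is thus that of a ball of radius $L^{1/n}$. Among sets of this volume, the centered ball has the largest Gaussian measure. Hence
\[ P_L\ge\Pr\{\|{\bf Z}\|>L^{1/n}\}=e^{-n(\mu-1-\ln\mu)/2+o(n)}. \]
\end{IEEEproof}

\subsection{Comparison to existing bounds}

For $L=1$, Theorem \ref{thm:radius} gives the Minkowski--Hlawka radius $\reff/2$, and \eqref{eq:E} is the Poltyrev exponent \cite{Poltyrev}. For $L=2$ and $L=3$ the radii are about $0.620\,\reff$ and $0.687\,\reff$.

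For balls of radius $\sqrt{nN}$, Theorem \ref{thm:radius} gives $L$-fold lattice packings with $e^{nR+o(n)}$ points per unit volume, where
\[ R=\frac12\ln\frac L{2\pi eN(L+1)}-\frac{\ln(L+1)}{2L}. \]
This is exactly the bound for unstructured packings in \cite[Eq.~(6)]{ZVexp}, where the list size is written as $L-1$. The gap to the capacity $\frac12\ln\frac1{2\pi eN}$ decays like $(\ln L)/(2L)$, so the conditional polynomial list size of \cite{ZVlist} for random lattices holds unconditionally.

The first two branches of \eqref{eq:E} agree with those obtained for Poisson constellations in \cite[Eq.~(14)]{ZVexp}. There the second branch is used up to $\mu=2(L+1)$, and the expurgated exponent is $\mu/8+O(\ln\mu)$ for large $\mu$. Our third branch is tangent to the strictly concave second one, and $f_L/2>1/8$ for $L\ge2$. So for $L\ge2$, \eqref{eq:E} exceeds the exponent of \cite{ZVexp} for $(L+1)^{1+1/L}<\mu\le2(L+1)$ and for all sufficiently large $\mu$.

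\section{List Decoding with a Power Constraint}
\label{sec:power}

\subsection{The AWGN channel}

Consider ${\bf Y}={\bf X}+{\bf Z}$ with ${\bf Z}\sim{\cal N}({\bf 0},N{\bf I})$ and $\|{\bf X}\|^2\le nP$. Draw $\lceil e^{nR}\rceil$ codewords independently and uniformly from the sphere of radius $\sqrt{nP}$, and decode to the $L$ nearest ones. Let $P_{\rm iid}$ be the average error probability of this ensemble. It attains the sphere packing exponent above a critical rate that tends to zero as $L$ grows \cite{ZVexp}.

\begin{theorem}\label{thm:power}
{\it Lattices achieve the list error exponent of random spherical codes.} Fix $L\ge1$ and $R,P,N>0$. Let ${\cal S}$ be the shell $(1-1/n)\sqrt{nP}\le\|{\bf x}\|\le\sqrt{nP}$. For all large $n$ there are a lattice $\Lambda$ and a shift ${\bf u}$ such that the code $(\Lambda+{\bf u})\cap{\cal S}$ has at least $e^{nR}$ codewords and, with lists of size $L$, average error probability at most $e^{o(n)}P_{\rm iid}$.
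\end{theorem}
\begin{IEEEproof}

{\bf Codebook construction:} Take an $L$-good lattice with $\reff=4^{-1/n}e^{-R}\sqrt{nP}$, and let ${\bf u}$ be uniform over a fundamental region. The expected size of ${\cal C}=(\Lambda+{\bf u})\cap{\cal S}$ is
\[ K=4\big(1-(1-1/n)^n\big)e^{nR}\ge2e^{nR}. \]

{\bf Decoding:} The receiver lists the $L$ codewords that make the smallest angles with ${\bf Y}$.

{\bf Probability of error:} Let ${\bf X}$ be uniform on ${\cal S}$ and let $\phi$ be its angle with ${\bf Y}$. Let $\bar p>0$ be the probability that $L$ other points of $({\bf X}+\Lambda)\cap{\cal S}$ make an angle of at most $\phi$ with ${\bf Y}$. Averaging over the shift gives $E\sum_{{\bf x}\in{\cal C}}\Pr\{\text{error}\mid{\bf x}\}\le K\bar p$. So for some ${\bf u}$,
\[ |{\cal C}|-\frac1{2\bar p}\sum_{{\bf x}\in{\cal C}}\Pr\{\text{error}\mid{\bf x}\}\ \ge\ \frac K2 . \]
This code has at least $e^{nR}$ codewords and average error probability at most $2\bar p$.

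Define $\psi(\phi)=\min\{1,(e^R\sin\phi)^{nL}\}$ for $\phi<\pi/2$, and $\psi(\phi)=1$ otherwise. We claim that
\begin{equation}
\bar p\le e^{o(n)}E\,\psi(\phi). \label{eq:pbar}
\end{equation}
It suffices to consider angles with $\psi(\phi)<1$. Put ${\bf z}=\sqrt{nP}\cos\phi\;{\bf Y}/\|{\bf Y}\|-{\bf X}$. Every point of ${\cal S}$ within angle $\phi$ of ${\bf Y}$ lies within distance $\sqrt{nP}(\sin\phi+1/n)$ of ${\bf X}+{\bf z}$. In units of $\reff$, both this radius $\sqrt a$ and the length $\sqrt b$ of ${\bf z}$ equal $e^R\sin\phi+O(1/n)$, and $b\le a$.

By rotational invariance, ${\bf z}$ is uniform on its sphere given $\phi$ and $b$, so Lemma \ref{lem:profile} applies. Its bound is zero unless $a'>f_L$. In the remaining case $b$ is bounded away from zero, and $v(a')\le a'^{L+1}$ makes the bound at most $e^{o(n)}\psi(\phi)$. This proves \eqref{eq:pbar}.

{\bf Comparison with independent codewords:} Let $\phi_0$ be the corresponding angle for an input of length exactly $\sqrt{nP}$. An input of length $\gamma\sqrt{nP}$, with $1-1/n\le\gamma\le1$, produces the same angle as a full-length input with noise ${\bf Z}/\gamma$. On the ball of squared radius $n^{3/2}N$, the density of ${\bf Z}/\gamma$ is at most $e^{\sqrt n}$ times that of ${\bf Z}$. The complement of this ball has superexponentially small probability, whereas $E\,\psi(\phi_0)\ge\Pr\{\phi_0\ge\pi/2\}\ge e^{-O(n)}$. Hence $E\,\psi(\phi)\le e^{o(n)}E\,\psi(\phi_0)$.

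A spherical cap of angle $\phi_0\le\pi/2$ has measure at least $\sin^n\phi_0/(2n)$, by comparison with its base. Divide the other random codewords into $L$ groups of nearly equal size. Given $\phi_0$, each group independently contains a codeword nearer to ${\bf Y}$ than the transmitted one with probability at least $n^{-O(1)}\psi(\phi_0)^{1/L}$. Therefore $P_{\rm iid}\ge n^{-O(1)}E\,\psi(\phi_0)$, and the theorem follows from \eqref{eq:pbar}.
\end{IEEEproof}

\subsection{Nested lattice codes in mixed noise and at a relay}

A sequence of lattices is \emph{Rogers good} if the ratio of covering radius to effective radius tends to one. As in \cite{SD}, \emph{mixed noise} is the sum of a white Gaussian vector and a fixed number of vectors uniform on Voronoi regions of Rogers good lattices, all independent. By \cite[Lemma 5]{SD}, its density is at most $e^{o(n)}$ times that of a white Gaussian vector with the same limiting variance.

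\begin{corollary}\label{cor:nested}
{\it Fixed-size lists for nested lattice codes.} Fix $L\ge1$ and $R,P>0$. There are nested lattice codes of power $P$ and rate tending to $R$ for which, with dithering, a lattice list decoder of size $L$ has error probability at most $e^{-nE_L(\mu)+o(n)}$ in each of the following tasks, provided that $\mu>1$:
\begin{enumerate}
\item decoding the codeword from ${\bf Y}={\bf X}+{\bf Z}$, where ${\bf Z}$ is independent mixed noise of variance $N$, with $\mu=(1+P/N)e^{-2R}$;
\item decoding the sum of two codewords, modulo the coarse lattice, from the relay's signal ${\bf Y}_R={\bf X}_1+{\bf X}_2+{\bf Z}_R$, where ${\bf Z}_R\sim{\cal N}({\bf 0},N_R{\bf I})$, with $\mu=(\frac12+P/N_R)e^{-2R}$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}

{\bf Codebook construction:} Choose primes $p$ with $(\ln p)/n\to R$. Let $\Lambda_c$ be a random lattice, and let $\Lambda$ be uniform among its sublattices of index $p$. The law of $p^{-1/n}\Lambda$ is $SL_n(\mathbb R)$-invariant, so it is again the Haar measure. With probability tending to one, a random lattice has covering density at most polynomial in $n$ \cite{ORW}. By Lemma \ref{lem:good} we can therefore fix pairs with $\Lambda_c$ $L$-good and $\Lambda$ Rogers good. Scale them so that the Voronoi region of $\Lambda$ has second moment $P$ per dimension. Then $\reff^2(\Lambda_c)/n\to Pe^{-2R}$.

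{\bf Encoding and decoding:} As in \cite{EZ}, a codeword ${\bf t}\in\Lambda_c$ is sent as ${\bf X}=({\bf t}-{\bf U})\bmod\Lambda$, with a uniform dither ${\bf U}$. The receiver finds the $L$ points of $\Lambda_c$ nearest to $\alpha{\bf Y}+{\bf U}$, where $\alpha=P/(P+N)$, and reduces them modulo $\Lambda$. The vector $\alpha{\bf Y}+{\bf U}$ is a point of ${\bf t}+\Lambda$ plus the mixed noise $(\alpha-1){\bf X}+\alpha{\bf Z}$, whose variance is $PN/(P+N)$. The density bound and Theorem \ref{thm:exponent} give the first statement.

For the second, both terminals use this code with independent dithers, as in \cite{Wilson}. The relay applies the same decoder to $\alpha{\bf Y}_R+{\bf U}_1+{\bf U}_2$ with $\alpha=2P/(2P+N_R)$. This is a point of ${\bf t}_1+{\bf t}_2+\Lambda$ plus mixed noise of variance $2PN_R/(2P+N_R)$.
\end{IEEEproof}

\section{Conclusion}

For every fixed list size, lattices attain the Gaussian list random coding exponent and the multiple packing bound previously obtained from independently drawn points. The reason is geometric: in a lattice without dense sublattices, no list with linear relations is more tightly clustered than a regular simplex can be.

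Several questions remain. We have not shown that $E_L(\mu)$ is optimal for $\mu>L+1$, or that $f_L$ is optimal among all lattices; for $L=1$ the latter is the classical lattice packing problem. Under a power constraint we matched the random coding exponent but not the expurgated one. It would also be useful to know which efficiently decodable lattices are $L$-good, and whether the simplex inequality has an exact analogue for linear or group codes on discrete channels.

\appendices

\section{Proof of Lemma \ref{lem:num}}
\label{app:num}

The first estimate follows from $\ln\frac k{k+1}\le-\frac1{k+1}$. Put $t=\sqrt{k+1}\ge2$. By the first estimate, the second follows from
\[ F(t):=\frac{t-t^{-1}}2-2\ln t+1-t^{-2}\ \ge\ 0 . \]
We have $F'(t)=(t^3-4t^2+t+4)/(2t^3)$. The cubic is convex on $[2,\infty)$, negative at $2$ and at $3.34$, and positive at $3.35$. So $F$ attains its minimum over $[2,\infty)$ in $[3.34,3.35]$. On that interval $|F'|<0.01$, and $F(3.34)>0.018$. Hence $F>0$.

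For $k\ge6$ the third estimate follows from the second, since $1/(2\sqrt7)<0.189$. The remaining values are $\lambda_3=0.174\ldots$, $\lambda_4=0.179\ldots$ and $\lambda_5=0.176\ldots$

\section{The Upper Bound in Theorem \ref{thm:radius}}
\label{app:second}

Fix $\kappa>1$; implied constants depend on $\kappa$ and $L$. Let $G_0=\kappa g_L({\bf I}+{\bf 1}{\bf 1}^T)$, of size $L\times L$. This is the Gram matrix of the edges at one vertex of a regular simplex with squared circumradius $\kappa f_L$. We have $\det G_0=\kappa^L$. By Step 7 in the proof of Theorem \ref{thm:simplex}, every nonzero sublattice of the lattice generated by these edges has determinant at least $\kappa$.

Let $T$ be the number of $L$-tuples in the random lattice whose Gram matrix satisfies
\[ G_0\preceq G\preceq(1+1/n)G_0 . \]
Such a tuple, together with ${\bf 0}$, lies in a ball of squared radius $(1+1/n)\kappa f_L$. These matrices form a set of measure at least $n^{-O(1)}$, so \eqref{eq:rogers} gives $ET\ge n^{-O(1)}\kappa^{Ln/2}$.

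In $ET^2$, the pairs of tuples whose $2L$ vectors are independent contribute exactly $(ET)^2$, by Rogers' formula. For any other pair, the two generated lattices have a nonzero intersection, whose determinant is at least $\kappa$. By (F2), their sum $M$ has
\[ \det M\le(1+1/n)^{2L}\kappa^{2L-1}. \]
By (F5), $M$ has a basis of vectors of length $O(1)$. Comparing volumes in ${\rm span}\,M$ shows that $M$ contains $O((\det M)^{-1/2})$ vectors of length $O(1)$. So each $M$ arises from $O((\det M)^{-L})$ pairs.

Summing over the short bases of rank $s<2L$ with \eqref{eq:rogers}, we find that these pairs contribute at most $n^{O(1)}\kappa^{(2L-1)n/2}$ to $ET^2$. Chebyshev's inequality gives
\[ \Pr\{T=0\}\le\frac{{\rm Var}\,T}{(ET)^2}\le n^{O(1)}\kappa^{-n/2}\longrightarrow0 . \]

\end{document}
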